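# Estimation of large inverse covariance matrix functions without eigenvalue conditions: Gaussian polynomial models and conditional functional sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for the inverse of a factor-plus-sparse covariance matrix function require finite-dimensional curves and a bounded inverse. We show that, for independent Gaussian data and polynomially parametrized models, eigenvalue bounds are unnecessary. Let the model consist of $J$ families of degree $k$, each with $D$ parameters, inside an $M$-dimensional space of matrices, and put $L=\log\{2kM(D+\log J)n\}$. From $n\gtrsim L^2$ observations we construct $\widehat\Omega$ such that the eigenvalues $\lambda_j$ of $\widehat\Omega\Sigma$ satisfy
$$\sum_j(\sqrt{\lambda_j}-1)^2=O_p\{(D+\log J)L^2/n\},$$
uniformly over the positive definite members $\Sigma$ of the model. The bound involves neither the condition number nor the size of the matrices, and $n$ may be far smaller than both that size and $D$. For functional factor models whose kernels, possibly of infinite rank, lie in a known finite-dimensional space, we obtain an estimator of $(\Sigma_y+\rho I)^{-1}$ whose error bound does not depend on $\rho>0$. For finite-dimensional curves with few factors, the rate is optimal up to logarithms. Neither the weighted quadratic norm nor Stein's loss admits such a guarantee. The estimators are not computationally efficient.

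## 1 Introduction

A panel of curves, such as the intraday returns of many stocks, gives $p$-vectors of random functions $y_1(\cdot),\dots,y_n(\cdot)$ on a compact interval $\mathcal U$. Portfolio allocation, regression and classification all use the inverse of their covariance matrix function $\Sigma_y$, often with $p>n$. Li, Qiao and Wang (2023), henceforth LQW, estimate it under conditional functional sparsity. Their two functional factor models (FFMs) are both contained in
$$y_t(\cdot)=Bf_t(\cdot)+Q(\cdot)\gamma_t+\varepsilon_t(\cdot),\qquad \Sigma_y(u,v)=B\Sigma_f(u,v)B^\top+Q(u)Q(v)^\top+\Sigma_\varepsilon(u,v).\tag{1}$$
Here $f_t$ contains $r_1$ functional factors, $\gamma_t$ contains $r_2$ scalar factors with identity covariance, the three components are uncorrelated, and $\Sigma_\varepsilon$ is sparse.

The results of LQW on the inverse and on relative error (their Theorems 6, 6′ and 7) assume pervasive factors, bounded Moore–Penrose inverses, and equal null spaces for the common and idiosyncratic covariances. A bounded inverse forces the curves to be finite-dimensional. Their Remark 3.3 leaves the relaxation of these conditions open.

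The obstacle is intrinsic to functional data. The eigenvalues of a covariance operator tend to zero, so the condition number diverges as the curves are resolved more finely. Standardizing the variables does not help, since even a tridiagonal correlation matrix can be arbitrarily close to singular.

This paper shows that, in Gaussian polynomial models, the difficulty of estimating the inverse is governed by a parameter count. Our contribution has four parts.

First, for any such model and any $n\ge1$, we give an estimator with small relative error in all but about $D/n$ directions (Theorem 1).

Second, and mainly, we control the remaining directions when $n$ exceeds a squared logarithm (Theorem 2). This matters because an optimized portfolio seeks out the directions whose risk is underestimated. Neither theorem involves the condition number or the size of the matrices.

Third, we apply the result to (1), for independent Gaussian curves with exact sparsity and kernels in a known finite-dimensional space (Theorem 3). Pervasiveness, identifiability of the decomposition, the null space condition and the bounded inverse are all dropped. The covariance may be singular or of infinite rank, and the regularization may be made arbitrarily small at no cost in the bound.

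Fourth, we prove lower bounds for the rate and for the shape of the loss (Theorem 4). Without eigenvalue conditions, the penalty for overestimating a variance must be bounded. At our rate, the penalty for underestimating it cannot grow like a power greater than one.

Relative-error theory for sparse and factor-based covariances has relied on a lower bound for the eigenvalues (Fan et al., 2008, 2013; Cai and Zhou, 2012). Bounds for covariance operators in absolute norms (Koltchinskii and Lounici, 2017; Fang et al., 2024; Al-Ghattas et al., 2024) do not control directions of small variance. For linear covariance models, the likelihood theory of Zwiernik et al. (2017) needs more observations than variables.

The closest results free of condition numbers are of two kinds. Total variation bounds (Devroye et al., 2020) become informative only when $n$ exceeds the number of parameters. Smaller samples have been handled through special structure: sparse regressions in graphical models (Misra et al., 2020; Kelner et al., 2020), group symmetry in Kronecker models (Franks et al., 2021), or independent coordinates (Baraud et al., 2017). Model (1) has none of these structures. We know of no earlier bound of the present kind for it, even with scalar data and no factors.

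Section 2 introduces the losses, the models and the estimator. Section 3 states the theory, Section 4 interprets it for risk management, and Section 5 discusses its limits. All proofs are in the appendix.

We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\mathcal N}$ for the operator, Frobenius (or Hilbert–Schmidt) and trace norms. The symbol $\preceq$ denotes the order of quadratic forms, $[n]=\{1,\dots,n\}$, and $\mathbb H=L_2(\mathcal U)$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

## 2 Methodology

### 2.1 Relative losses

For positive definite $N\times N$ matrices $\Sigma$ and $\Gamma$, let $\lambda_1(\Sigma,\Gamma)\ge\dots\ge\lambda_N(\Sigma,\Gamma)$ be the eigenvalues of $\Sigma^{1/2}\Gamma^{-1}\Sigma^{1/2}$. They are the stationary values of $w^\top\Sigma w/w^\top\Gamma w$, the ratio of true to perceived risk. Define
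$$\delta^2(\Sigma,\Gamma)=\sum_j\Big(\frac{\lambda_j-1}{\lambda_j+1}\Big)^2,\qquad \ell(\Sigma,\Gamma)=\sum_j(\sqrt{\lambda_j}-1)^2,\qquad {\rm St}(\Sigma,\Gamma)=\sum_j(\lambda_j-1-\log\lambda_j).$$

The loss $\delta^2$ is symmetric and charges each direction at most one. The third loss is Stein's. Our main loss $\ell$ measures how well $\Gamma^{-1/2}$ whitens a new observation $x\sim N(0,\Sigma)$: it equals the squared Wasserstein distance between the law of $\Gamma^{-1/2}x$ and $N(0,I)$.

The second argument enters only through its inverse. In $\delta$ and $\ell$ we allow that inverse to be any nonnegative definite $\Omega$, and write $\ell(\Sigma,\Omega^{-1})$ even if $\Omega$ is singular. The same sums define the losses for operators when $\Sigma^{1/2}\Omega\Sigma^{1/2}-I$ is compact.

### 2.2 Polynomial covariance models

A *polynomial model* with parameters $(J,D,k,M)$, all positive integers, is a set
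$$\Theta=\{\Sigma_j(\theta):\ j\in[J],\ \theta\in\mathbb R^D,\ \Sigma_j(\theta)\succ0\}.$$
Each $\Sigma_j$ is a known polynomial map of degree at most $k$. All these maps take values in one linear space of symmetric $N\times N$ matrices, of dimension at most $M$. We put
$$\mathfrak D=D+\log J.$$

Sparse, banded, Toeplitz, Kronecker and factor models are examples. A rational model $P(\theta)/q(\theta)$, with scalar $q$, is contained in the polynomial model $\theta_0P(\theta)$. Applying a known linear map of full row rank to the data, or adding Gaussian noise of known covariance, leads to a polynomial model with the same $(J,D,k)$.

One can always take $M\le N^2$. In functional problems, $M$ stays fixed as the resolution $N$ grows.

### 2.3 Estimation procedure

The estimator of the inverse uses a separate third of the sample for each of three steps.

*Step 1: pilot estimation.* Let $S$ be the sample covariance matrix of $n$ observations, and let $\alpha\in(0,1/2)$. Define the antisymmetric statistic
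$$\psi(\Gamma,\Gamma')={\rm tr}\Big[(\Gamma+\Gamma')^{-1}(\Gamma'-\Gamma)(\Gamma+\Gamma')^{-1}\Big(S-\frac{\Gamma+\Gamma'}2\Big)\Big]$$
and, for a large absolute constant $C_0$, the radius
$$m=C_0\{\log(J/\alpha)+D\log(2kMDn)\}/n.\tag{2}$$
The pilot $\widetilde\Sigma$ is any member of $\Theta$ such that $\psi(\widetilde\Sigma,\Gamma)<0$ for every $\Gamma\in\Theta$ with $\delta^2(\widetilde\Sigma,\Gamma)\ge m$. If there is none, it is a fixed member of $\Theta$. The condition is semialgebraic, so the choice can be made measurably. This is estimation by tests in the sense of Le Cam and Birgé (see Birgé, 2006).

*Step 2: localization and tangent correction.* The pilot may underestimate a few variances by enormous factors. For all candidates near the pilot, such errors are confined to one subspace whose dimension is bounded independently of $N$. Within it, we refit the model and discard the directions of high leverage for the tangent space of the fit. The underestimation that remains is at most a number $\kappa$, which is very large but does not depend on $\Sigma$.

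*Step 3: averaging with added noise.* We alternate between averaging over candidates and adding a small amount of noise shaped like the current average. Each round replaces $\kappa$ by $\sqrt\kappa$ and spoils few directions. About $\log\log\kappa$ rounds suffice.

Appendix B.2 specifies Steps 2 and 3. The resulting estimator is randomized.

## 3 Theory

### 3.1 Assumptions

**Assumption 1.** The vectors $x_1,\dots,x_n$ are independent $N(0,\Sigma)$, where $\Sigma$ belongs to a polynomial model $\Theta$ with parameters $(J,D,k,M)$.

**Assumption 2.** The curves $y_1,\dots,y_n$ are independent centered Gaussian elements of $\mathbb H^p$ with covariance (1). Each row of $\Sigma_\varepsilon$ has at most $s$ nonzero entries. The bounds $s\in[p]$ and $r_1,r_2\ge0$ are known.

**Assumption 3.** The entries of $Q$ lie in a known space $\mathcal Q\subset\mathbb H$ of dimension $d$. The entries of $\Sigma_f$ and $\Sigma_\varepsilon$ lie in a known space $\mathcal K\supset\mathcal Q\otimes\mathcal Q$ of trace-class kernels, of finite dimension $a\ge1$ and closed under transposition.

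Finite-dimensional curves correspond to $\mathcal K=\mathcal Q\otimes\mathcal Q$ and $a=d^2$. In that case $\mathcal Q$ need not be known if $n\ge2d$, since the first $d$ observations almost surely span the smallest space containing all the curves. The space $\mathcal K$ may also contain kernels of infinite rank, such as $\min(u,v)$, $e^{-|u-v|}$ and fractional Brownian kernels of several given roughnesses.

### 3.2 Convergence in polynomial models

**Theorem 1.** *Under Assumption 1, for every $n\ge1$ and $\alpha\in(0,1/2)$, the pilot satisfies $\delta^2(\Sigma,\widetilde\Sigma)<m$ with probability at least $1-\alpha$, where $m$ is given by (2).*

**Theorem 2.** *Let $\alpha\in(0,1/2)$ and $L=\log(2kM\mathfrak Dn/\alpha)$, and suppose that $n\ge CL^2$. There is an estimator $\widehat\Omega\succeq0$ such that, under Assumption 1, with probability at least $1-\alpha$,*
$$\ell(\Sigma,\widehat\Omega^{-1})=\big\|(\Sigma^{1/2}\widehat\Omega\Sigma^{1/2})^{1/2}-I\big\|_{\rm F}^2\le\frac{C\,\mathfrak DL^2}{\alpha n}.$$

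**Remark 3.1.** Theorem 1 tolerates serial dependence. Suppose that the sample is jointly Gaussian, with marginal covariance $\Sigma$ and joint covariance at most $\mathcal M(I_n\otimes\Sigma)$. This holds when $\mathcal M$ is the stability measure used by LQW. If $n\ge\mathcal M$, the theorem remains true with $n/\mathcal M$ in place of $n$ in (2); see the end of its proof.

### 3.3 Convergence of estimated inverse covariance matrix functions

The complexity of model (1) is
$$\mathfrak D_y=ps(a+\log p)+pr_1+r_1^2a+pr_2d.$$

**Theorem 3.** *Suppose that Assumptions 2 and 3 hold. Let $\alpha\in(0,1/2)$, $L=\log(2\mathfrak D_yn/\alpha)$ and $n\ge CL^2$.*

*(i) For every $\rho>0$ there is an estimator $\widehat\Omega_\rho$, a bounded nonnegative operator on $\mathbb H^p$, such that with probability at least $1-\alpha$,*
$$\ell(\Sigma_y+\rho I,\widehat\Omega_\rho^{-1})\le\frac{C\,\mathfrak D_yL^2}{\alpha n}.\tag{3}$$

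*(ii) The same bound holds without regularization for the covariance matrix of any fixed finite family of continuous linear functionals of $y_t$, whenever that matrix is nonsingular.*

**Remark 3.2.** For fixed $a,d,r_1,r_2$, the loss per curve tends to zero once $s\log(2p)\log^2(pn)=o(n)$. This is so however quickly $\rho\to0$, and however fine the resolution in (ii). LQW allow sub-Gaussian time series and approximate sparsity, and they bound other norms. Theorem 3 therefore does not contain their results.

### 3.4 Lower bounds

We take $\mathcal K=\mathcal Q\otimes\mathcal Q$ and identify $\Sigma_y$ with a $pd\times pd$ matrix $\Sigma$. In the next theorem, $\Sigma$ ranges over the positive definite matrices allowed by Assumptions 2 and 3.

**Theorem 4.** *(i) Let $p\ge100$ and $sd\le n$. For every estimator $\widehat\Omega\succeq0$ there is a $\Sigma$ without factors such that, with probability at least $1/2$,*
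$$2\ell(\Sigma,\widehat\Omega^{-1})\ge\delta^2(\Sigma,\widehat\Omega^{-1})\ge c\,psd^2/n.$$

*(ii) Let $d=1$, $s=3$, $r_1=r_2=0$ and $p\ge n+2$. For every estimator $\widehat\Sigma\succeq0$ and every $b\in[1,\infty)$,*
$$\inf_\Sigma\ \mathbb P\big(\widehat\Sigma\preceq b\Sigma,\ \text{and }\widehat\Sigma\succeq\Sigma/b\text{ on some subspace of dimension }n+2\big)=0.$$

*(iii) Let $d=s=r_2=1$ and $p\ge100$. For every estimator $\widehat\Omega\succeq0$ there is a $\Sigma$ such that, with probability at least $1/2$, either $\widehat\Omega\Sigma$ has at least $p/5$ eigenvalues below $1/4$, or its largest eigenvalue is at least $p/(256n)$.*

**Remark 3.3.** Part (i) matches Theorem 3(ii) up to logarithms when $r_1\le s$ and $r_2\le sd$.

By part (ii), for $p\ge2n+4$ no estimator keeps the weighted quadratic norm $p^{-1/2}\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|_{\rm F}$ below $1/2$ with a fixed positive probability. Indeed, that bound gives $\widehat\Sigma\preceq(1+\sqrt p)\Sigma$, and $\widehat\Sigma\succeq\Sigma/4$ on a subspace of dimension at least $5p/9$. Any finite bound on Stein's loss is excluded in the same way. Removing the bounded inverse thus requires a change of loss.

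Part (iii) shows that a single eigenvalue can be of order $p/n$, so the linear growth of $\ell$ cannot be replaced by a higher power at the same rate.

## 4 Application to functional risk management

For a functional portfolio $w\in\mathbb H^p$, put
$$\sigma_\rho^2(w)=\langle w,(\Sigma_y+\rho I)w\rangle,\qquad \widehat\sigma^2(w)=\langle w,\widehat\Omega_\rho^{-1}w\rangle.$$
The perceived risk $\widehat\sigma^2(w)$ is infinite unless $w$ is orthogonal to the null space of $\widehat\Omega_\rho$.

Let $\epsilon^2$ denote the right side of (3). On the event in Theorem 3(i), every portfolio, including one optimized on the data, satisfies $\sigma_\rho(w)\le(1+\epsilon)\widehat\sigma(w)$. Moreover, for each $\eta\in(0,1)$, at most $\epsilon^2/\eta^2$ relative eigenvalues have $|\sqrt{\lambda_j}-1|>\eta$. Hence
$$(1-\eta)\widehat\sigma(w)\le\sigma_\rho(w)\le(1+\eta)\widehat\sigma(w)$$
on a subspace of codimension at most $\epsilon^2/\eta^2$. In the setting of Remark 3.2, this codimension is $o(p)$ uniformly in $\rho$, although the space of portfolios is infinite-dimensional.

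## 5 Discussions

Our results describe what is statistically possible. The estimator searches over exponentially many candidates, and we do not know whether its logarithmic factors are needed. Theorem 2 uses Gaussianity, independence and correct specification. In infinite dimensions, Theorem 3 gives one estimator for each $\rho>0$ with a common bound; we have not constructed a single limiting estimator at $\rho=0$.

## Appendix A. Technical lemmas

**Lemma A.1.** *Let $\Sigma,\Gamma,U$ be positive definite.*

*(i) The losses $\delta^2$ and $\ell$ are additive over direct sums. They do not increase when $(\Sigma,\Gamma)$ is replaced by $(T\Sigma T^\top,T\Gamma T^\top)$ with $T$ of full row rank, and are unchanged if $T$ is invertible.*

*(ii) $\delta^2\le2\ell\le2\,{\rm St}$.*

*(iii) $\delta^2(\Sigma,U)\le4\delta^2(\Sigma,\Gamma)+4\delta^2(\Gamma,U)$.*

*(iv) If $\Sigma\preceq2\Gamma$, then $\ell(\Sigma,U)\le20\delta^2(\Sigma,\Gamma)+44\ell(\Gamma,U)$.*

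*The inequalities for $\delta$ and $\ell$ extend by continuity to singular inverses.*

*Proof.* Part (i) follows from Cauchy interlacing, since the summands decrease on $[0,1]$ and increase on $[1,\infty)$. Part (ii) follows from $(\sqrt\lambda+1)^2\le2(\lambda+1)$ and $\log\lambda\le2(\sqrt\lambda-1)$.

For (iii), the Courant–Fischer formula gives
$$\lambda_{2i}(\Sigma,U)\le\lambda_{2i-1}(\Sigma,U)\le\lambda_i(\Sigma,\Gamma)\lambda_i(\Gamma,U).$$
The function $g(\lambda)=\{(\lambda-1)/(\lambda+1)\}_+$ is nondecreasing and satisfies $g(\lambda\mu)\le g(\lambda)+g(\mu)$. Squaring and summing bounds the contribution of the eigenvalues above one. The same argument for the reciprocals bounds the rest.

For (iv), considering $\lambda\le4$ and $\lambda\ge4$ separately shows that
$$(\sqrt\lambda-1)^2\le5\Big(\frac{\lambda-1}{\lambda+1}\Big)^2+(\lambda-4)_+.$$
Also $\lambda_j(\Sigma,U)\le2\lambda_j(\Gamma,U)$ and $(\lambda-2)_+\le2(\sqrt\lambda-1)^2$. Thus $\ell(\Sigma,U)\le5\delta^2(\Sigma,U)+4\ell(\Gamma,U)$. Now apply (iii) and (ii). ∎

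**Lemma A.2.** *Let $F=(P_1/q,\dots,P_v/q)$, where $P_1,\dots,P_v,q$ are polynomials of degree at most $b\ge1$ in $D$ variables. For $0<\epsilon\le R$, the set $\{\theta:q(\theta)>0,\ \|F(\theta)\|\le R\}$ splits into at most $(CvbR/\epsilon)^{2D}$ parts, each with an image of diameter at most $\epsilon$.*

*Proof.* By Warren's theorem, $\sigma$ real polynomials of degree at most $b$ in $D$ variables realize at most $(8eb\sigma)^D$ sign vectors in $\{-1,0,1\}^\sigma$ (Warren, 1968; Goldberg and Jerrum, 1995). Apply it to the polynomials $P_i-uq$, with $u\in(\epsilon/\sqrt v)\mathbb Z\cap[-R,R]$. There are at most $3v^{3/2}R/\epsilon$ of them, and their signs determine each coordinate of $F$ to within $\epsilon/\sqrt v$. ∎

The next lemma removes the dependence on $N$. It uses a basis of maximal volume, also called a barycentric spanner (Awerbuch and Kleinberg, 2008). Clarkson et al. (2019) prove a related statement for the large coordinates of vectors in a subspace.

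**Lemma A.3.** *Let $\mathcal L\ni I$ be a linear space of symmetric matrices of dimension at most $M$, and let $t>0$. There is an orthogonal projection $P$ of rank at most $81M^3t$ such that every positive definite $\Gamma\in\mathcal L$ with $\delta^2(\Gamma,I)\le t$ satisfies*
$$\|(\Gamma-I)(I-P)\|\le1/4,\qquad\|(\Gamma-I)(I-P)\|_{\rm F}\le3M\sqrt t.$$

*Proof.* The projections of rank at most $81M^3t$ form a compact set, and both conditions are closed in $P$. It therefore suffices to treat finitely many $\Gamma$.

Among the differences $\Gamma-I$, choose a basis $\Delta_1,\dots,\Delta_{M'}$ of their span with maximal volume. By Cramer's rule, each difference equals $\sum_ic_i\Delta_i$ with $|c_i|\le1$.

Let $P$ project onto the span of all eigenvectors of the $\Delta_i$ whose eigenvalue $\mu$ has $|\mu|>1/(4M)$. Such an eigenvalue contributes $\{\mu/(2+\mu)\}^2\ge(9M)^{-2}$ to $\delta^2(I+\Delta_i,I)$. Each $\Delta_i$ thus has at most $81M^2t$ of them. The remaining eigenvalues give $\|\Delta_i(I-P)\|\le1/(4M)$ and $\|\Delta_i(I-P)\|_{\rm F}^2\le9t$. The triangle inequality completes the proof. ∎

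## Appendix B. Proofs of theoretical results in Section 3

### B.1 Proof of Theorem 1

Both $\psi$ and $\delta$ are invariant under invertible linear maps of the data, so we may take $\Sigma=I$. Put $W_\Gamma=(\Gamma-I)(\Gamma+I)^{-2}$ and $\zeta(W)={\rm tr}\{W(S-I)\}$. Then
$$\psi(I,\Gamma)=\zeta(W_\Gamma)-\delta^2(I,\Gamma)/2,\qquad\|W_\Gamma\|\le1,\qquad\|W_\Gamma\|_{\rm F}\le\delta(I,\Gamma).\tag{B.1}$$
Let $\mathcal W_t=\{W_\Gamma:\Gamma\in\Theta,\ \delta^2(I,\Gamma)\le t\}$.

*Covering numbers.* Take $P$ from Lemma A.3, and let $N_1$ be its rank. For $\Gamma$ as in the definition of $\mathcal W_t$, write
$$\Delta=\Gamma-I,\qquad \Xi=\Delta-P\Delta P,\qquad G_0=(2I+P\Delta P)^{-1},\qquad G=(I+\Gamma)^{-1}.$$
We have $\|\Xi\|\le1/2$, $\|\Xi\|_{\rm F}\le6M\sqrt t$, $\|G_0\|\le1$, $\|G\|\le1$ and $(I+G_0\Xi)G=G_0$. For a second such matrix $\Gamma'$, it follows that
$$G-G'=(I+G_0\Xi)^{-1}\{G_0-G_0'-(G_0\Xi-G_0'\Xi')G'\}.$$
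Since $W_\Gamma=G-2G^2$, we obtain
$$\|W_\Gamma-W_{\Gamma'}\|_{\rm F}\le15\|G_0-G_0'\|_{\rm F}+10\|\Xi-\Xi'\|_{\rm F}.$$

The matrix $G_0$ varies only in its $N_1\times N_1$ block on the range of $P$, and $\Xi$ lies in a fixed space of dimension at most $M$. For each $j$, their $N_1^2+M$ orthonormal coordinates are ratios of polynomials in $\theta$ of degree at most $k(N_1+1)$. The common denominator is the determinant of that block of $2I+P\Delta P$, which is positive. The coordinate vector has norm at most $\sqrt{N_1}+6M\sqrt t$. Hence, by Lemma A.2, for $\epsilon\le1$ the set $\mathcal W_t$ contains an $\epsilon$-net in Frobenius norm whose logarithmic size is at most
$$\log J+CD\log\{2kM(1+t)/\epsilon\}.\tag{B.2}$$

*Chaining.* For symmetric $W$ and $u>0$, the tail bound for Gaussian quadratic forms (Boucheron et al., 2013, Example 2.12) states that
$$\mathbb P\big\{|\zeta(W)|>2\|W\|_{\rm F}\sqrt{u/n}+2\|W\|u/n\big\}\le2e^{-u}.\tag{B.3}$$
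Put $h_t=\log(J/\alpha)+D\log\{2kMn(1+t)\}$. Take nets of radii $\epsilon_i=2^{-i}n^{-1/2}$ for $i\ge0$. By (B.2), their logarithmic sizes are at most $C(i+1)h_t$.

Set $u_i=C'(i+1)h_t$ with $C'$ large. Apply (B.3) with $u_0$ to each point of net $0$. Apply it with $u_i$ to the difference between each point of net $i\ge1$ and its nearest point in net $i-1$. Along any chain, these differences contribute at most $\sum_{i\ge1}4\epsilon_{i-1}u_i/\sqrt n\le Ch_t/n$. A union bound and continuity of $\zeta$ give
$$\sup_{W\in\mathcal W_t}\zeta(W)\le C\big(\sqrt{th_t/n}+h_t/n\big)\tag{B.4}$$
outside an event of probability at most $e^{-h_t}\le\alpha/(2nt)$.

*Conclusion.* For $\eta\in(0,1)$ we have $D\log(1+t)\le D\log(D/\eta)+\eta t$. Fix a small $\eta$, and then a large $C_0$ in (2). For all $t\ge m$ this gives $h_t/n\le2\eta t$, and the right side of (B.4) is smaller than $t/4$.

Use (B.4) at $t=2^im$ for all $i\ge1$. Since $nm\ge1$, the failure probabilities sum to at most $\alpha$. On the remaining event, (B.1) shows that $\psi(\Sigma,\Gamma)<0$ for every $\Gamma\in\Theta$ with $\delta^2(\Sigma,\Gamma)\ge m$. So $\Sigma$ meets the condition defining the pilot, and hence $\widetilde\Sigma$ does too. If $\delta^2(\Sigma,\widetilde\Sigma)\ge m$, both $\psi(\Sigma,\widetilde\Sigma)$ and $\psi(\widetilde\Sigma,\Sigma)$ would be negative, contradicting antisymmetry. ∎

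For Remark 3.1, let $\Upsilon\preceq\mathcal MI$ be the joint covariance of the whitened sample. The matrix $\Upsilon^{1/2}(I_n\otimes W)\Upsilon^{1/2}$ has operator norm at most $\mathcal M\|W\|$ and squared Frobenius norm at most $\mathcal Mn\|W\|_{\rm F}^2$. Thus (B.3), the only probabilistic input, holds with $n/\mathcal M$ in place of $n$.

### B.2 Proof of Theorem 2

Three further lemmas are needed. The first replaces an unknown amount of underestimation by a known one. It is in the spirit of the quantitative Sard theorem of Yomdin (1983).

We use the following consequence of effective quantifier elimination (Basu et al., 2006, Theorem 14.16).

> **(QE)** Let $\Phi(t,z,z')$, with $t\in\mathbb R$ and $z,z'\in\mathbb R^v$, be a Boolean combination of sign conditions on $\sigma\ge2$ real polynomials of degree at most $k'\ge2$. Then $\{t:\exists z\,\forall z'\ \Phi(t,z,z')\}$ is a union of at most $(\sigma k')^{Cv^2}$ points and intervals, whatever the coefficients.

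**Lemma B.1.** *Suppose that Assumption 1 holds and that $\delta^2(\Sigma,I)\le m$ for a known $m$. Let $\alpha\in(0,1/2)$. One can construct from the sample a matrix $T$ of full row rank, with at least $N-2D/n$ rows, such that with probability at least $1-2\alpha$,*
$$\delta^2(T\Sigma T^\top,I)\le8m,\qquad T\Sigma T^\top\preceq\kappa I.$$
*Here $\kappa$ is a known number with $\log\kappa\le C(D+N^2)^2\log(2JkDNn/\alpha)$.*

*Proof.* Let $X$ be the $N\times n$ data matrix and $b=(nN/\alpha)^{1/2}$. Call $z=(j,\theta,A,W,Y)$ a *fit* for $X$ if $j\in[J]$, the matrix $A$ is lower triangular with nonnegative diagonal, and
$$AA^\top=\Sigma_j(\theta),\quad WA=I,\quad Y(AA^\top+I)=AA^\top-I,\quad{\rm tr}(Y^2)\le m,\quad\|WX\|_{\rm F}^2\le b^2.$$
Thus $A$ is the Cholesky factor of some $\Gamma\in\Theta$ with $\delta^2(\Gamma,I)\le m$.

If there is no fit, set $T=I$. Otherwise the fits form a nonempty closed set. Choose the lexicographically first among those of least Euclidean norm, and put $Z(X)=WX$. This choice is a semialgebraic function of $X$.

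Regard $A$ as the smooth function of $\theta$ given by the Cholesky factor of $\Sigma_j(\theta)$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{N\times n}$ onto the span of the $D$ matrices $W(\partial A/\partial\theta_i)Z$. Define a symmetric leverage matrix $\Lambda$ by
$$w^\top\Lambda w=\frac1n\sum_{t=1}^n\|\Pi(we_t^\top)\|_{\rm F}^2,\qquad w\in\mathbb R^N,$$
where $e_t$ denotes a standard basis vector. Then $0\preceq\Lambda\preceq I$ and ${\rm tr}\,\Lambda\le D/n$.

Let the columns of $V$ be an orthonormal basis of the spectral subspace where $\Lambda\preceq I/2$, and set $T=V^\top W$. It has at least $N-2D/n$ rows, and $T\Gamma T^\top=I$. Lemma A.1(i) and (iii) give $\delta^2(T\Sigma T^\top,I)\le\delta^2(\Sigma,\Gamma)\le8m$.

It remains to bound $T\Sigma T^\top$. Write $X=\Sigma^{1/2}\xi$, with $\xi$ standard Gaussian. The ball $\mathcal B=\{\|\xi\|_{\rm F}<b\}$ has probability at least $1-\alpha$, and on it $\Sigma$ itself supplies a fit. A semialgebraic map is continuously differentiable off a closed set of lower dimension. Off that set, $j$ is locally constant, and differentiating $AZ=X$ gives
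$$\frac{\partial Z}{\partial\xi_{it}}=W\Sigma^{1/2}e_ie_t^\top-W\frac{\partial A}{\partial\xi_{it}}Z.$$
By the chain rule, the last term lies in the range of $\Pi$. Apply $I-\Pi$, take squared norms and sum over $i$ and $t$. Since $VV^\top\preceq2(I-\Lambda)$, this yields
$${\rm tr}(T\Sigma T^\top)\le2\,{\rm tr}\{(I-\Lambda)W\Sigma W^\top\}\le\frac2n\sum_{i,t}\Big\|\frac{\partial Z}{\partial\xi_{it}}\Big\|_{\rm F}^2.\tag{B.5}$$

Fix one entry of $Z$, and let $g$ be its restriction to a line parallel to a coordinate axis of $\xi$. The equation $g=u$ says that there is a fit $z$ for which this entry equals $u$, and which no fit $z'$ precedes in our ordering. This is a formula as in (QE), with
$$v\le1+D+3N^2,\qquad \sigma\le C(JN^2+D),\qquad k'=\max(k,4).$$
So each level set has at most $\nu$ isolated points, where $\log\nu\le C(D+N^2)^2\log(2JkDN)$.

A point with $g'\ne0$ is isolated in its level set, and $|g|\le b$. The change of variables formula therefore gives $\int|g'|\le2b\nu$ over the part of almost every such line inside $\mathcal B$. The standard normal density is below one, so by Fubini's theorem each of the $(nN)^2$ partial derivatives satisfies $\mathbb E(|\partial Z_{i't'}/\partial\xi_{it}|1_{\mathcal B})\le2b\nu$.

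Apply Markov's inequality to the sum of their absolute values. Together with (B.5), this proves the lemma with $\kappa=2\{2b\nu(nN)^2/\alpha\}^2$. ∎

The next lemma is an entropic form of the compensated integrability inequality of Serre (2018), and the proof is his transport argument.

**Lemma B.2.** *Let $\Sigma$ be a random positive definite matrix taking finitely many values, and let $x\mid\Sigma\sim N(0,\Sigma)$. Put $\tau_0=\mathbb E\Sigma$ and $\tau_1=\mathbb E(\Sigma\mid x)$. With $\mathsf I$ denoting mutual information,*
$$\mathbb E\log\frac{\det\tau_1}{\det\Sigma}\le\frac12\,\mathbb E\log\frac{\det\tau_0}{\det\Sigma}+\mathsf I(\Sigma;x).$$

*Proof.* A linear change of variables makes $\tau_0=I$. Let $f$ be the density of $x$ and $\phi$ the standard Gaussian density. Both are smooth and positive on $\mathbb R^N$. Hence there is a smooth convex $\varphi$ whose gradient transports $f$ to $\phi$, with $\phi(\nabla\varphi)\det\nabla^2\varphi=f$. This is Brenier's theorem with Caffarelli's regularity; see Cordero-Erausquin and Figalli (2019) for the whole space.

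Gaussian integration by parts, conditionally on $\Sigma$, and the Cauchy–Schwarz inequality give
$$\mathbb E\,{\rm tr}\{\tau_1\nabla^2\varphi(x)\}=\mathbb E\,{\rm tr}\{\Sigma\nabla^2\varphi(x)\}=\mathbb E\langle x,\nabla\varphi(x)\rangle\le N.$$
The integration by parts is justified by smooth cutoffs, because $\nabla^2\varphi\succeq0$ and $\nabla\varphi(x)$ is square integrable.

For positive definite $A,A'$ we have ${\rm tr}(AA')\ge N+\log\det A+\log\det A'$. Therefore
$$\mathbb E\log\det\tau_1\le-\mathbb E\log\det\nabla^2\varphi(x)=-\mathbb E\log f(x)-\frac N2\log(2\pi e)=\mathsf I(\Sigma;x)+\frac12\mathbb E\log\det\Sigma.$$
Subtract $\mathbb E\log\det\Sigma$ from both sides. ∎

Combining this with the information bound of Yang and Barron (1999) gives an auxiliary estimator, whose risk still depends on the conditioning.

**Lemma B.3.** *Let $\kappa\ge3kNn$ and $n\ge2+2\log_2(N\log\kappa)$. Under Assumption 1, there is an estimator $U\succ0$ such that*
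$$\mathbb E\,{\rm St}(\Sigma,U)\le C\mathfrak D(\log\kappa)/n\qquad\text{whenever }\kappa^{-1}I\preceq\Sigma\preceq\kappa I.$$

*Proof.* Put $\epsilon=(3N\kappa^3n^2)^{-1}$. By Lemma A.2, the matrices in question have an $\epsilon$-net $\mathcal G$ in Frobenius norm, with eigenvalues in $[\kappa^{-1},\kappa]$ and $\log|\mathcal G|\le C\mathfrak D\log\kappa$.

For any prior on $\mathcal G$, let $\tau_t=\mathbb E(\Sigma\mid x_1,\dots,x_t)$. Since $\mathbb E\,{\rm tr}(\tau_t^{-1}\Sigma)=N$,
$$g_t:=\mathbb E\,{\rm St}(\Sigma,\tau_t)=\mathbb E\log(\det\tau_t/\det\Sigma).$$
This sequence is nonincreasing by Jensen's inequality, and $g_0\le2N\log\kappa$. Lemma B.2, applied to the posterior at time $t$, gives
$$g_{t+1}\le g_t/2+\mathsf I(\Sigma;x_{t+1}\mid x_1,\dots,x_t).$$
The information terms sum to at most $\log|\mathcal G|$. Let $u=\lfloor n/2\rfloor$. Iterating the recursion and summing over $u<t\le2u$, we find
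$$ug_n\le2^{-u}g_0+2\log|\mathcal G|\le2+2\log|\mathcal G|.$$

Consider all estimators with eigenvalues in $[\kappa^{-1},\kappa]$. The loss is convex in $U^{-1}$, so the vectors in $\mathbb R^{\mathcal G}$ that dominate one of their risk vectors form a convex set. The bound on $g_n$ holds for every prior. By the separating hyperplane theorem, one such estimator $U$ has risk at most $C\mathfrak D(\log\kappa)/n$ throughout $\mathcal G$.

Finally, replace $\Sigma$ by a point of $\mathcal G$ within distance $\epsilon$. The loss lies in $[0,N\kappa^2]$ and changes by at most $2\sqrt N\kappa\epsilon$. By Pinsker's inequality, the law of the sample changes by at most $\sqrt n\kappa\epsilon$ in total variation. The risk therefore changes by at most $1/n$. ∎

The net can be taken from a fixed countable dense set of matrices with eigenvalues in $[\kappa^{-1},\kappa]$. Only countably many rules then occur, so the lemma can be applied measurably to models that depend on earlier data.

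We now prove Theorem 2 with failure probability $5\alpha$; rescaling $\alpha$ gives the statement. Each step uses $n'=\lfloor n/3\rfloor$ new observations and is analyzed conditionally on the success of the earlier steps. A step in dimension zero is skipped.

*Step 1.* By Theorem 1, with probability at least $1-\alpha$ we have $\delta^2(\Sigma,\widetilde\Sigma)\le m$, where $m\le C\mathfrak DL/n$. Change coordinates so that $\widetilde\Sigma=I$.

*Step 2.* Apply Lemma A.3 with $t=m$. Let $E$ be the range of $P$, so that $\dim E\le81M^3m\le e^{CL}$. Write $\Sigma_E$ and $\Sigma_\perp$ for the compressions of $\Sigma$ to $E$ and $E^\perp$.

By Lemma A.1(i), both compressions are within $m$ of the identity in $\delta^2$. Hence $\Gamma=\Sigma_E\oplus\Sigma_\perp$ satisfies $\delta^2(\Sigma,\Gamma)\le12m$, and also $\Sigma\preceq2\Gamma$. Moreover $\Sigma_\perp\preceq(5/4)I$, so $\ell(\Sigma_\perp,I)\le5m$. For an estimator of the form $\widehat\Omega=\widehat\Omega_E\oplus I$, Lemma A.1(iv) gives
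$$\ell(\Sigma,\widehat\Omega^{-1})\le Cm+44\,\ell(\Sigma_E,\widehat\Omega_E^{-1}).\tag{B.6}$$

Apply Lemma B.1 to the observations projected on $E$. With probability at least $1-2\alpha$, the matrix $\Sigma_*=T\Sigma_ET^\top$ satisfies
$$\delta^2(\Sigma_*,I)\le8m,\qquad\Sigma_*\preceq\kappa I,\qquad\log(\kappa+1)\le e^{CL}.$$
Its size $N_*$ is at most $e^{CL}$.

Given an estimator $U\succ0$ of $\Sigma_*$, set $\widehat\Omega_E=T^\top U^{-1}T$. The eigenvalues of $\widehat\Omega_E\Sigma_E$ are those of $U^{-1}\Sigma_*$, together with at most $2D/n'$ zeros. Thus
$$\ell(\Sigma_E,\widehat\Omega_E^{-1})\le\ell(\Sigma_*,U)+2D/n'.\tag{B.7}$$

*Step 3.* Choose a positive integer $H\le CL$ with $2^H\ge\log(\kappa+1)$. Then put $K=e^{C_1L}$, with $C_1$ a large absolute constant, and define
$$\kappa_h=K^{2^{H-h}},\qquad h=0,\dots,H.$$
So $\kappa_0\ge\kappa+1$, $\kappa_{h+1}=\sqrt{\kappa_h}$ and $\kappa_H=K$. Divide the last third of the sample into $H+1$ batches, each of size at least $cn/L$.

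Starting from $U_0=I$, we construct $U_1,\dots,U_{H+1}$ in turn. Define
$$\Gamma_h=\Sigma_*+\sum_{i=0}^hU_i/\kappa_i,\qquad\mathcal E_h=\{\Gamma_i\preceq\kappa_iU_i\text{ for all }i\le h\}.$$
The event $\mathcal E_0$ holds, and $\Gamma_h\succeq U_h/\kappa_h$ always.

In round $h$, add simulated Gaussian noise to a new batch so that its covariance is $\Gamma_h$. Whiten by $U_h$, apply Lemma B.3 with $\kappa_h$, and transform back to obtain $U_{h+1}$. The lemma applies because $K$ is large, $\log(N_*\log\kappa_0)\le CL$ and $n\ge CL^2$. With $S_h={\rm St}(\Gamma_h,U_{h+1})1_{\mathcal E_h}$, it gives
$$\mathbb ES_h\le C\mathfrak DL(\log\kappa_h)/n.\tag{B.8}$$

We first check that $\mathcal E_H$ is likely. Let $h<H$. On $\mathcal E_h$, Lemma A.1(ii) gives $\lambda_1(\Gamma_h,U_{h+1})\le2+2S_h$, and hence $\Gamma_{h+1}\preceq(3+2S_h)U_{h+1}$. So $\mathcal E_{h+1}$ holds unless $S_h>\kappa_{h+1}/4$. By (B.8) and Markov's inequality, that has probability at most $\alpha/H$ when $C_1$ is large. Therefore $\mathbb P(\mathcal E_H)\ge1-\alpha$.

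Next we count the directions altered by the noise. For $h<H$, let $q_h$ be the number of eigenvalues $\lambda_j(\Gamma_h,U_{h+1})$ below $\kappa_{h+1}^{-1/2}$. Each contributes at least $(\log\kappa_h)/4-1\ge(\log\kappa_h)/8$ to Stein's loss. By (B.8),
$$\mathbb E(q_h1_{\mathcal E_h})\le C\mathfrak DL/n.\tag{B.9}$$
The factor $\log\kappa_h$ has cancelled.

On a subspace of codimension $q_h$ we have $U_{h+1}\preceq\kappa_{h+1}^{1/2}\Gamma_h$, and so $\Gamma_{h+1}\preceq(1+K^{-1/2})\Gamma_h$. Likewise, $\Sigma_*\succeq I/2$ on a subspace of codimension at most $9\delta^2(\Sigma_*,I)\le72m$, and there $\Gamma_0\preceq(1+K^{-1/2})\Sigma_*$. Intersect these subspaces, and note that $\Sigma_*\preceq\Gamma_H$ everywhere. The Courant–Fischer formula gives
$$\delta^2(\Sigma_*,\Gamma_H)\le72m+\sum_{h<H}q_h+N_*\{(1+K^{-1/2})^{H+1}-1\}^2.$$
The last term is at most $1/n$ when $C_1$ is large.

Take $U=U_{H+1}$. Lemma A.1(iv) and (ii), followed by (B.8) and (B.9), show that
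$$\mathbb E\{\ell(\Sigma_*,U)1_{\mathcal E_H}\}\le20\,\mathbb E\{\delta^2(\Sigma_*,\Gamma_H)1_{\mathcal E_H}\}+44\,\mathbb ES_H\le Cm+\frac{C\mathfrak DL(H+\log K)}n\le\frac{C\mathfrak DL^2}n.$$
Markov's inequality, (B.6) and (B.7) complete the proof. ∎

### B.3 Proof of Theorem 3

Choose $s$ column indices for each row of a $p\times p$ array. There are at most $J=p^{ps}$ such patterns. For each pattern, parametrize $\Sigma_\varepsilon$ as the self-adjoint part of an array with that support and with entries in $\mathcal K$. Parametrize $\Sigma_f$ in the same way without a support restriction, and use linear coordinates for $B$ and $Q$.

Then (1) is a polynomial of degree at most three in at most $psa+pr_1+r_1^2a+pr_2d$ parameters. Its values lie in the space $\mathcal L$ of self-adjoint arrays with entries in $\mathcal K$, whose dimension is at most $p^2a$. Part (ii) now follows from Theorem 2.

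For (i), Chernoff's bound and the inequality $\mathbb Ee^{-u\|y_1\|^2}\le(1+2u\,{\rm tr}\,\Sigma_y)^{-1/2}$ give
$$\mathbb P(\|y_1\|^2<\eta\,{\rm tr}\,\Sigma_y)\le\sqrt{e\eta}.$$
So $b=1+e\|y_1\|^2/\alpha^2$ exceeds ${\rm tr}\,\Sigma_y$ with probability at least $1-\alpha$. Condition on $y_1$ and on this event.

Since $\mathcal L$ is finite-dimensional, there is a finite-rank orthogonal projection $P$ such that
$$\|\Delta-P\Delta P\|_{\rm F}\le\frac{\rho}{b\sqrt n}\|\Delta\|_{\mathcal N}\qquad\text{for all }\Delta\in\mathcal L.$$
Put $\Gamma=P\Sigma_yP+\rho I$. Then $\Sigma_y+\rho I\preceq2\Gamma$ and $\delta^2(\Sigma_y+\rho I,\Gamma)\le1/n$.

On the range of $P$, add independent $N(0,\rho I)$ noise to $Py_2,\dots,Py_n$. The resulting covariance belongs to a polynomial model with $\mathfrak D\le\mathfrak D_y$, $k=3$ and $M\le p^2a+1$. Theorem 2 supplies an estimator of its inverse, with a bound that depends on neither $P$ nor $\rho$. Extend this estimator by $\rho^{-1}I$ on the orthogonal complement to obtain $\widehat\Omega_\rho$. Then $\ell(\Gamma,\widehat\Omega_\rho^{-1})$ obeys the bound in (3).

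Finally, apply Lemma A.1(iv) on increasing finite-dimensional subspaces that contain the range of $P$ and have dense union. The relative eigenvalues converge monotonically by interlacing, so in the limit
$$\ell(\Sigma_y+\rho I,\widehat\Omega_\rho^{-1})\le20/n+44\,\ell(\Gamma,\widehat\Omega_\rho^{-1}).$$
Rescaling $\alpha$ proves (i). ∎

### B.4 Proof of Theorem 4

We use Fano's inequality in the following form. Suppose that, under every parameter in the support of a prior, the law of the sample has Kullback–Leibler divergence at most $K$ from a fixed law. Then a data-dependent set of prior mass at most $e^{-u}$ contains the parameter with probability at most $(K+\log2)/u$.

(i) Form $\lfloor p/s\rfloor$ groups of $s$ curves. On each group let $\Sigma=I+\eta W$, where $W$ is a symmetric $sd\times sd$ matrix of signs. Make different groups uncorrelated, and give any remaining curves identity covariance. The number of free signs is $V\ge psd^2/4\ge25$.

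For an absolute constant $c_0$, a uniformly chosen $W$ satisfies $\|W\|\le c_0\sqrt{sd}$ with probability at least $0.99$ (Vershynin, 2018, Section 4.4). Take the uniform prior, conditioned on this event in every group. Let $\eta^2=c_1/n$, with $c_1=\min\{1/36,1/(4c_0^2)\}$. All eigenvalues of $\Sigma$ then lie in $[1/2,3/2]$. The divergence of the sample from $N(0,I)^{\otimes n}$ is at most $n\|\Sigma-I\|_{\rm F}^2/2\le V/36$.

If two such matrices differ in $v$ signs, then $\delta^2(\Sigma,\Sigma')\ge\|\Sigma-\Sigma'\|_{\rm F}^2/9\ge4\eta^2v/9$. By Lemma A.1(iii), the set
$$\{\Sigma:\delta^2(\Sigma,\widehat\Omega^{-1})\le\eta^2V/72\}$$
has Hamming diameter at most $V/4$. By Hoeffding's inequality, its prior mass is at most $0.99^{-V}e^{-V/8}\le e^{-V/9}$. It therefore contains $\Sigma$ with probability at most $1/4+9(\log2)/V\le1/2$.

(ii) Let $v_1,\dots,v_{p-1}$ be independent and uniform on $[1,2]$, and let $v_p=1$. Put $x_i=(z_i-z_{i-1})/v_i$ for $i\in[p]$, where $z_0=z_p=0$ and the other $z_i$ are independent standard normal variables. Given $v$, the covariance $\Sigma_v$ of this vector is tridiagonal, with null space spanned by $v$. By compactness, $\Sigma_v\succeq c_pI$ on $v^\perp$ for some $c_p>0$ depending only on $p$.

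Let $X$ contain $n$ independent copies as columns. Generate the data from $\Sigma=\Sigma_v+\epsilon I$ by adding independent noise to $X$. Let $X^\perp$ be the orthogonal complement of the columns of $X$; it contains $v$.

Given the first $p-1$ rows of $X$, the vector $(v_1,\dots,v_{p-1})$ has a density. The last row reveals only $n$ linear functionals of it. So, given $X$, the vector $v$ has a density on the affine space $\{w\in X^\perp:w_p=1\}$, which spans $X^\perp$. Every hyperplane of $X^\perp$ thus has conditional probability zero. By compactness of the sphere, almost surely,
$$\sup_{w\in X^\perp,\ \|w\|=1}\mathbb P(|\langle w,v\rangle|\le\eta\mid X)\longrightarrow0\qquad\text{as }\eta\to0.\tag{B.10}$$

Let $w$ be a unit leading eigenvector of the compression of $\widehat\Sigma$ to $X^\perp$. Given $X$, it is independent of $v$. On the event in the theorem, the subspace of dimension $n+2$ meets $v^\perp\cap X^\perp$ nontrivially. The leading eigenvalue is therefore at least $c_p/b$, and
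$$(c_p/b)\langle w,v\rangle^2\le v^\top\widehat\Sigma v\le b\epsilon\|v\|^2\le4pb\epsilon.$$
By (B.10) and dominated convergence, the probability of that event, averaged over $v$, tends to zero as $\epsilon\to0$.

(iii) Let $\Sigma=I+\vartheta vv^\top$, where $v$ is uniform on the unit sphere and $\vartheta=p/(32n)$. The divergence of the sample from $N(0,I)^{\otimes n}$ is at most $n\vartheta/2=p/64$.

For a fixed projection $P$ of rank at most $p/4$, Chernoff's bound for a difference of chi-square variables gives
$$\mathbb P(\|Pv\|^2\ge1/2)\le2^{p/8}(2/3)^{3p/8}\le e^{-p/16}.$$
Now let $P$ be the spectral projection of $\widehat\Omega$ for $[0,1/4)$. By Fano's inequality, the event $\{{\rm rank}\,P\le p/4,\ \|Pv\|^2\ge1/2\}$ has probability at most $1/4+16(\log2)/p\le1/2$.

Outside this event there are two cases. If ${\rm rank}\,P>p/4$, then $\widehat\Omega\prec\Sigma^{-1}/4$ on ${\rm range}(P)\cap v^\perp$, which has dimension at least $p/5$. So at least $p/5$ eigenvalues of $\widehat\Omega\Sigma$ are below $1/4$. Otherwise $\|Pv\|^2<1/2$, and the largest eigenvalue of $\widehat\Omega\Sigma$ is at least $\vartheta\,v^\top\widehat\Omega v\ge\vartheta/8=p/(256n)$. ∎
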